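# Learning with the Hinge Loss as an Inverse Problem: the Cost of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vito, Rosasco, Caponnetto, De Giovannini and Odone derived the consistency of regularized least squares from a deterministic estimate, in which the noise $\delta$ of a training set is the error of an empirical mean in a Hilbert space. They asked for an extension to the hinge loss. We find the best exponents that such an extension can have, among all bounded Hilbert-valued definitions of noise that do not depend on the unknown distribution. The input space is $[0,1]^n$, $n\ge2$, and the kernel is fixed, radial and normalized, with a positive continuous spectral density.

For analytic kernels, such as the Gaussian, and fixed $\lambda<1/2$, the optimal Hölder exponent of stability is $2/3$ if $n=2$ and $1/(n-1)$ if $n\ge3$. For a larger class, containing every Matérn kernel when $n\ge3$, one explicit noise makes the choice $\lambda=\delta^{2b}$ convergent for $0<b<\min\{1,2/(n-1)\}$. Above this value, every noise admits a distribution on which the risk diverges along a sequence of admissible training sets. Hence the range $b<1/2$ known for the square loss survives exactly when $n\le5$. The lower bounds concern worst-case training sets of a given noise level, not typical random samples.

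**Keywords:** Statistical Learning, Inverse Problems, Hinge Loss, Stability, Lower Bounds.

## 1. Introduction

A regularization method for an inverse problem must work for every datum within distance $\delta$ of the exact one. De Vito et al. (2005) showed that regularized least squares meets this requirement. Their argument has two steps. The first bounds the error on every training set of noise level $\delta$, simultaneously for all regularization parameters $\lambda$. The second uses concentration in Hilbert spaces to show that $\ell$ random examples have noise of order $\ell^{-1/2}$. Consistency follows for $\lambda=\ell^{-b}$, $0<b<1/2$, in any dimension. Their paper closes by asking for the same results for other losses, in particular the hinge loss.

In this paper we determine how much of this scheme can be kept. The second step applies to the mean of any bounded Hilbert-valued function of an example, so we optimize over all such functions. For standard radial kernels we obtain the critical exponent of the parameter choice for the hinge, logistic and squared hinge losses. For analytic radial kernels we also obtain the stability exponent of the hinge loss. Both exponents depend on the dimension.

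Several stability results for support vector machines are known. The solution is continuous under weak convergence of the distribution (Hable and Christmann, 2011) and, under assumptions on the loss, Lipschitz in total variation (Christmann et al., 2018). It is also controlled by a Hilbert-valued mean whose integrand depends on the unknown distribution and on $\lambda$ (Steinwart and Christmann, 2008, Chapter 5). Control of risks by a fixed mean embedding is the subject of compressive learning (Gribonval et al., 2021), and the work closest to ours is Vayer and Gribonval (2023). Daniely et al. (2014) and Dagan and Feldman (2020) prove related lower bounds for linear classifiers in high dimension. From them we take the idea of hiding a one-dimensional example by averaging over symmetries. Our use of translated spheres comes from discrepancy theory (Beck and Chen, 1987).

Section 2 fixes the learning problem and Section 3 defines the noise. The results are stated and compared with earlier ones in Section 4. Section 5 lists what remains open, and the proofs are in Appendix A.

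## 2. Learning with Margin Losses

Let $X=[0,1]^n$ with $n\ge2$, and $Y=\{-1,1\}$. Throughout the paper the kernel is
$$K(x,x')=\int_{\mathbb R^n}e^{i\langle\omega,x-x'\rangle}S(\omega)\,d\omega ,$$
where $S$ is a continuous radial probability density such that
$$0<S(\omega)\le C(1+|\omega|^2)^{-s}\qquad\text{for some } s>\max\{n,3\}/2. \tag{1}$$
This covers the Gaussian kernel and, for $n\ge3$, all Matérn kernels, including the Laplace kernel. We call $K$ *analytic* if moreover $\int e^{a|\omega|}S(\omega)\,d\omega<\infty$ for some $a>0$. The Gaussian kernel is analytic.

The reproducing kernel Hilbert space $\mathcal H$ consists of the real functions $f(x)=\int e^{i\langle\omega,x\rangle}\tilde f(\omega)\,d\omega$ with $\|f\|^2=\int|\tilde f|^2/S<\infty$. We regard them as functions on $\mathbb R^n$, which does not change the learning algorithm on $X$. We have $\|f\|_\infty\le\|f\|$, and $\mathcal H$ embeds in the Sobolev space $H^s$. If $K$ is analytic, then $x\mapsto K_x=K(\cdot,x)$ is a real analytic map into $\mathcal H$.

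A *loss of order $p$*, where $p$ is a positive integer, is a function
$$\phi(t)=\int(c-t)_+^p\,dm(c), \tag{2}$$
where $m$ is a finite positive measure with $\int|c|^p\,dm<\infty$ and $m((0,\infty))>0$. The hinge loss $(1-t)_+$ and the logistic loss $\log(1+e^{-t})$ have order one. The squared hinge loss has order two. Every such $\phi$ is convex and nonincreasing, is positive at $0$, and vanishes at $+\infty$. Also $\phi(-t)\ge m((0,\infty))\,t^p$ for $t\ge0$.

For a distribution $\rho$ on $X\times Y$, put
$$I_\rho[f]=\int\phi(yf(x))\,d\rho(x,y),\qquad f_\rho^\lambda=\operatorname*{argmin}_{f\in\mathcal H}\{I_\rho[f]+\lambda\|f\|^2\}.$$
If $\rho_{\mathbf z}$ is the empirical measure of a training set $\mathbf z$, we write $I_{\mathbf z}$ and $f_{\mathbf z}^\lambda$ for the corresponding risk and solution. The approximation error
$$\mathcal A_\rho(\lambda)=\min_{f\in\mathcal H}\{I_\rho[f]+\lambda\|f\|^2\}-\inf_{\mathcal H}I_\rho$$
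tends to zero with $\lambda$.

## 3. Hilbertian Noise Levels

A *noise map* is a Borel map $\xi$ from $X\times Y$ into the unit ball of a separable Hilbert space. It defines
$$d_\xi(\rho,\rho')=\Big\|\int\xi\,d(\rho-\rho')\Big\|,\qquad \mathcal U^\xi_\delta(\rho)=\{\mathbf z:\ d_\xi(\rho,\rho_{\mathbf z})\le\delta\},$$
where $\mathbf z$ ranges over training sets of all finite sizes. The map may depend on the kernel, the loss, $\lambda$ and $\delta$, but not on $\rho$. By the inequality of Yurinsky (1995), $\ell$ independent examples form an element of $\mathcal U_\delta^\xi(\rho)$ with probability at least $1-\eta$ when $\delta=C\sqrt{\log(2/\eta)/\ell}$.

The proof of Theorem 2 in De Vito et al. (2005) uses, up to normalization, $\xi(x,y)=(yK_x,K_x\otimes K_x)$. Its statement measures the second component in operator norm. Passing to a smaller norm enlarges the class of admissible training sets, so our lower bounds also cover noise levels of that kind.

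Our upper bounds use one map, which depends only on $n$. Let $\mathcal D_j$, $j\ge0$, be the nested partitions of $X$ into dyadic cubes of side $2^{-j}$. Let $T_Q$ be the positive homothety taking $\overline Q$ onto $X$. Let $v(x)$ be the vector of monomials of degree at most $n$, scaled so that $|v|\le1$ on $X$. Define
$$\xi^*(x,y)=\Big(\frac{\mathbf 1_{\{y=y'\}}\mathbf 1_Q(x)}{j+2}\,v(T_Qx)\Big)_{j\ge0,\ Q\in\mathcal D_j,\ y'\in Y}.$$
This is a noise map because $\sum_{j\ge0}(j+2)^{-2}<1$.

## 4. Stability, Convergence and Dimension

The results are expressed through the exponents
$$\theta_n=\min\Big\{\frac2{n+1},\frac1{n-1}\Big\},\qquad b_*=\min\Big\{\frac1p,\frac2{n-1}\Big\}.$$

| | $n=2$ | $n=3$ | $n=4$ | $n=5$ | $n\ge6$ |
|---|---|---|---|---|---|
| $\theta_n$, hinge | $2/3$ | $1/2$ | $1/3$ | $1/4$ | $1/(n-1)$ |
| $b_*$, hinge and logistic | $1$ | $1$ | $2/3$ | $1/2$ | $2/(n-1)$ |
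| $b_*$, squared hinge | $1/2$ | $1/2$ | $1/2$ | $1/2$ | $2/(n-1)$ |

Table 1: The optimal exponents. For the square loss, De Vito et al. (2005) obtain stability exponent $1$ and the range $b<1/2$ for every $n$.

### 4.1 Bounding the Risk for a Fixed Parameter

We first compare the solutions of the exact and the noisy problem. Let
$$\Delta_\xi(\lambda,\delta)=\sup_\rho\ \sup_{\mathbf z\in\mathcal U^\xi_\delta(\rho)}\big|I_\rho[f_{\mathbf z}^\lambda]-I_\rho[f_\rho^\lambda]\big|.$$

**Theorem 1** *Let $\phi$ be the hinge loss, $K$ analytic and $0<\lambda<1/2$. For every $\varepsilon>0$ there are $c,C>0$, depending on $n,K,\lambda,\varepsilon$, such that*
$$c\,\delta^{\theta_n+\varepsilon}\le\inf_\xi\Delta_\xi(\lambda,\delta)\le\Delta_{\xi^*}(\lambda,\delta)\le C\,\delta^{\theta_n-\varepsilon}\qquad(0<\delta\le1).$$
*The same holds with $\|f_{\mathbf z}^\lambda-f_\rho^\lambda\|$ in place of the difference of risks.*

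The restriction on $\lambda$ is necessary. For $\lambda\ge1/2$ the solution is $(2\lambda)^{-1}\int yK_x\,d\rho$, which is itself a Hilbert-valued mean.

The two terms in $\theta_n$ come from different perturbations, both supported in a shell of width $h$ around the margin surface. The first moves mass of order $h$ across the margin and changes the risk by order $h$. The second also oscillates along the surface. It changes the solution by less than $h$ on its own support, yet changes the risk by almost $\sqrt h$.

### 4.2 Convergence and Regularization Parameter Choice

We now let $\lambda$ vanish with the noise. The kernel need only satisfy (1).

**Theorem 2** *Let $\phi$ have order $p$ and let $0<\beta<b_*$. There is $C$ such that, for every $\rho$, every $\delta>0$, every $\mathbf z\in\mathcal U_\delta^{\xi^*}(\rho)$ and all $0<\lambda\le1$,*
$$I_\rho[f_{\mathbf z}^\lambda]-\inf_{\mathcal H}I_\rho\le\mathcal A_\rho(\lambda)+C\Big(\frac{\delta^\beta}{\sqrt\lambda}\Big)^p .$$
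*In particular, if $\lambda=\delta^{2b}$ with $0<b<b_*$, the excess risk tends to zero with $\delta$, uniformly over $\mathcal U_\delta^{\xi^*}(\rho)$.*

The class of training sets does not involve $\lambda$, so the bound also holds for data dependent parameters. For $\delta\asymp\ell^{-1/2}$, the choice $\lambda=\delta^{2b}$ reads $\lambda\asymp\ell^{-b}$. The next theorem shows that no noise map raises the critical exponent.

**Theorem 3** *Let $\phi$ have order $p$, let $b>b_*$, and let $\xi$ be any noise map. There are a distribution $\rho$, whose marginal has support $X$, numbers $\delta_k\to0$, and training sets $\mathbf z_k\in\mathcal U_{\delta_k}^\xi(\rho)$ such that, with $\lambda_k=\delta_k^{2b}$,*
$$I_\rho[f_{\mathbf z_k}^{\lambda_k}]\longrightarrow+\infty .$$
*This remains true if a different noise map is used for each $\delta$. If $b<1/p$, then $\mathbf z_k$ can be taken to have exactly $\lceil16\delta_k^{-2}\rceil$ examples.*

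For losses of order one, random samples give consistency for all $0<b<1$ in every dimension, by the Rademacher bound recalled in Lemma 4. For $n\le3$ this whole range follows from convergence as $\delta\to0$. For $n\ge4$ it does not: there are training sets, with the size and the noise level of a random sample, on which the risk diverges.

We now compare with earlier bounds. Vayer and Gribonval (2023) control risks by a Wasserstein distance, and that distance by a power of $d_\xi$. They show that, over all distributions on a ball of $\mathbb R^n$, the power cannot exceed $2/n$. Their obstruction concerns the Wasserstein distance and gives no lower bound for a particular learning problem. Theorem 2 passes it for the hinge loss when $n\ge3$, and Theorem 3 gives the actual limit.

For linear functions, sharp dimension dependent exponents are known for a different resource, the number of points or bits needed to approximate all the risks (see Bourgain et al., 1989, Li et al., 2023, and references therein). Our bounds concern the noise level, an infinite dimensional hypothesis space and the regularized solution itself. We know of no earlier determination of $\theta_n$ or $b_*$.

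## 5. Conclusions

For the kernels considered here, learning with the hinge loss can be treated as an inverse problem with a Hilbertian noise independent of $\rho$ and $\lambda$. Unlike the case of the square loss, the optimal exponents tend to zero as the dimension grows.

We have not decided the endpoint $b=b_*$, or whether $\varepsilon$ can be removed from Theorem 1. The stability exponent for kernels of finite smoothness is also open. Finally, Theorem 3 uses the unboundedness of the loss, and does not address the misclassification error.

## Appendix A. Proofs of the Main Results

Constants $c,C$ may change from line to line and never depend on the noise map. We write $B(x,r)$ for a closed ball.

Comparison with $f=0$ gives $\lambda\|f_\rho^\lambda\|^2\le\phi(0)$. Adding the strong convexity inequalities for $\rho$ and $\rho'$ gives
$$2\lambda\|f_{\rho'}^\lambda-f_\rho^\lambda\|^2\le\int\big[\phi(yf_{\rho'}^\lambda(x))-\phi(yf_\rho^\lambda(x))\big]\,d(\rho-\rho'). \tag{3}$$
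The following standard fact turns distributions into training sets.

**Lemma 4** *For every $\rho'$, $\xi$, $R\ge1$ and $\ell$, there is a training set of size $\ell$ with*
$$d_\xi(\rho',\rho_{\mathbf z})\le\frac2{\sqrt\ell},\qquad\sup_{\|f\|\le R}|I_{\mathbf z}[f]-I_{\rho'}[f]|\le\frac{CR^p}{\sqrt\ell},$$
*where $C$ depends only on $\phi$.*

**Proof** Draw the examples independently from $\rho'$. Then $\mathbb E\,d_\xi^2\le1/\ell$. The loss is $CR^{p-1}$-Lipschitz on $[-R,R]$, so symmetrization and contraction (Bartlett and Mendelson, 2002) bound the expected supremum by $CR^p/\sqrt\ell$. By Markov's inequality, after enlarging $C$, each assertion fails with probability at most $1/4$. ■

### A.1 Upper Bounds

For a continuous function $G$ on $X$, let $E_k(G,Q)$ be its uniform distance on $Q$ from the polynomials of degree at most $k$. Put
$$[G]_{q,\alpha}=\|G\|_\infty+\sup_{j\ge0}\,2^{j\alpha}\Big(\sum_{Q\in\mathcal D_j}E_n(G,Q)^q\Big)^{1/q}.$$

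**Lemma 5** *Let $q\ge2$, $\alpha>0$, $y'\in Y$ and $d_{\xi^*}(\rho,\rho')\le\delta$. Then*
$$\Big|\int_{X\times\{y'\}}G\,d(\rho-\rho')\Big|\le C[G]_{q,\alpha}\,\delta^{2/q}.$$

**Proof** Let $\mu$ be the restriction of $\rho-\rho'$ to the label $y'$, and put $M_Q=|\int_Qv(T_Qx)\,d\mu|$. On $\mathcal D_j$, the sequence $(M_Q)$ has $\ell^1$ norm at most $2$ and $\ell^2$ norm at most $(j+2)\delta$. By interpolation, its $\ell^{q/(q-1)}$ norm is at most $2((j+2)\delta)^{2/q}$. By equivalence of norms, $|\int_QP\,d\mu|\le CM_Q\sup_Q|P|$ for polynomials of degree at most $n$.

Let $P_Q$ attain $E_n(G,Q)$ and let $Q^+$ be the parent of $Q$. Then
$$G=P_X+\sum_{j\ge1}\sum_{Q\in\mathcal D_j}\mathbf 1_Q\,(P_Q-P_{Q^+})$$
uniformly on $X$. Moreover $\sup_X|P_X|\le2\|G\|_\infty$ and $\sup_Q|P_Q-P_{Q^+}|\le2E_n(G,Q^+)$. By Hölder's inequality, level $j$ contributes at most $C[G]_{q,\alpha}2^{-j\alpha}((j+2)\delta)^{2/q}$. Summing over $j$ proves the claim. ■

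The kink of the loss matters only on cubes that meet a level set. Put $Z(F,Q)=\sup_Q|F|$ if $F$ has a zero in $\overline Q$, and $Z(F,Q)=0$ otherwise. The next lemma is a discrete form of the fact that truncation preserves smoothness of order below $1+1/q$ in $L^q$ (Bourdaud and Meyer, 1991).

**Lemma 6** *Let $q>n-1$ and $\alpha>0$. Let $F$ be continuous, with $\|F\|_\infty\le1$ and $\sum_{Q\in\mathcal D_j}E_1(F,Q)^q\le2^{-j\alpha}$ for all $j$. Then*
$$A_j:=\sum_{Q\in\mathcal D_j}Z(F,Q)^q\le C2^{-j\alpha'},$$
*where $C,\alpha'>0$ depend only on $n,q,\alpha$.*

**Proof** Suppose $\overline Q$ contains a zero of $F$. Put $M=Z(F,Q)$ and $e=E_1(F,Q)\le M$. Let $P$ be a best affine approximation, and let $D\le4M$ be its oscillation on $Q$. Divide $Q$ into $L^n$ equal cubes, where $L=2^k$. Each of them satisfies $Z(F,Q')\le D/L+2e$.

If $D/L\le e$, these cubes contribute at most $L^n(3e)^q$.

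Otherwise $|P|\le2D/L$ on every $Q'$ whose closure contains a zero. In some coordinate direction, $P$ changes by at least $D/(nL)$ from one subcube to the next. Each of the $L^{n-1}$ columns in that direction therefore contains at most $4n+1$ such subcubes. Their total contribution is at most $(4n+1)L^{n-1}(12M/L)^q$.

Since $q>n-1$, we can fix $k$ so that the last quantity is at most $M^q/2$. Then $A_{j+k}\le A_j/2+C2^{-j\alpha}$, and $A_j\le2^{kn}$ for $j<k$. Iteration gives the result. ■

**Proposition 7** *Let $0<\beta<b_*$ and $d_{\xi^*}(\rho,\rho')\le\delta$. For all $f\in\mathcal H$,*
$$|I_\rho[f]-I_{\rho'}[f]|\le C(1+\|f\|)^p\,\delta^{p\beta}.$$

**Proof** We first recall a classical estimate (Birman and Solomjak, 1967). If $q\ge2$ and $k+1>n/q$, then for some $\alpha>0$
$$\Big(\sum_{Q\in\mathcal D_j}E_k(F,Q)^q\Big)^{1/q}\le C2^{-j\alpha}\|F\|_{H^s(X)}. \tag{4}$$
Indeed, choose $0<\alpha<s-n/2$ so that $s'=n/q+\alpha$ is not an integer and is less than $k+1$. Then $H^s(X)\subset W^{s',q}(X)\subset C(X)$. The fractional Bramble–Hilbert lemma (Dupont and Scott, 1980) and scaling give $E_k(F,Q)\le C2^{-j\alpha}|F|_{W^{s',q}(Q)}$. The $q$-th powers of these seminorms sum to at most $|F|^q_{W^{s',q}(X)}$, which gives (4).

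Now take $q=2/(p\beta)$, so that $q>2$ and $pq>n-1\ge n/2$. On a cube whose closure contains no zero of $F$, the function $F_+^p$ equals $F^p$ or $0$. Hence, on every cube,
$$E_n(F_+^p,Q)\le E_n(F^p,Q)+Z(F,Q)^p.$$
Since $H^s(X)$ is an algebra, (4) controls the first term. For the second, apply (4) with $k=1$ and exponent $pq$, and then Lemma 6 with that exponent. By homogeneity, $[F_+^p]_{q,\alpha}\le C\|F\|_{H^s(X)}^p$ for some $\alpha>0$.

Apply Lemma 5 to $G=(c-y'f)_+^p$, noting that $\|c-y'f\|_{H^s(X)}\le C(|c|+\|f\|)$. Summing over $y'$ and integrating against $dm(c)$ finishes the proof. ■

**Proof [of Theorem 2]** Both $f_{\mathbf z}^\lambda$ and $f_\rho^\lambda$ have norm at most $\sqrt{\phi(0)/\lambda}$. By Proposition 7, $I_{\mathbf z}$ and $I_\rho$ differ by at most $C(\delta^\beta/\sqrt\lambda)^p$ at each of them. Insert this in $I_{\mathbf z}[f_{\mathbf z}^\lambda]\le I_{\mathbf z}[f_\rho^\lambda]+\lambda\|f_\rho^\lambda\|^2$. For the last assertion, take $b<\beta<b_*$. ■

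**Proof [of the upper bound in Theorem 1]** Put $D=\|f_{\mathbf z}^\lambda-f_\rho^\lambda\|\le2/\sqrt\lambda$. The difference of risks is at most $D$, so it suffices to bound $D$. If $n\ge3$, then (3) and Proposition 7 give $D^2\le C\delta^\beta$ for every $\beta<2/(n-1)$, as required.

Let $n=2$ and fix $1<q<2$. The functions $F=1-y'f_\rho^\lambda$ and $\tilde F=1-y'f_{\mathbf z}^\lambda$ are bounded in $C^2(X)$, because $K$ is analytic. Thus $\sum_{\mathcal D_j}E_1(F,Q)^q\le C4^{j(1-q)}$, and likewise for $\tilde F$.

Let $G=\tilde F_+-F_+$. Lemma 6 and the inequality $E_n(F_+,Q)\le E_1(F,Q)+Z(F,Q)$ give $\sum_{\mathcal D_j}E_n(G,Q)^q\le C2^{-j\alpha}$ for some $\alpha>0$. Since also $E_n(G,Q)\le\|G\|_\infty\le D$, we obtain $[G]_{2,\alpha/2}\le CD^{1-q/2}$. By (3) and Lemma 5, $D^2\le C\delta D^{1-q/2}$, that is, $D\le C\delta^{2/(2+q)}$. Take $q$ close to $1$. ■

### A.2 Lower Bounds

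Let $\sigma$ be the uniform probability on the unit sphere. For a function $g$ on that sphere, $g\sigma_{a,t}$ denotes the image of $g\,d\sigma$ under $u\mapsto a+tu$. We omit $a$ when it is $0$. A superscript $\pm$ attaches the label $\pm1$ to a measure.

We use the decay of Fourier transforms of smooth measures on the sphere (Stein, 1993, Chapter VIII): there is $N=N(n)$ such that $|\widehat{g\sigma}(\omega)|\le C\|g\|_{C^N}(1+|\omega|)^{-(n-1)/2}$. Applied to $\langle\omega/|\omega|,u\rangle^kg(u)$, this gives, for fixed $r>0$ and $k\ge0$,
$$|\partial_t^k\,\widehat{g\sigma}(t\omega)|\le C\|g\|_{C^N}\,|\omega|^k(1+|\omega|)^{-(n-1)/2},\qquad r/2\le t\le2r. \tag{5}$$

**Lemma 8** *Let $B(x_0,3r)\subset X$, let $g$ be smooth, and suppose that $t_i=t_0+ih\in[r/2,2r]$ for $0\le i\le n$. Put*
$$\mu_a=\sum_{i=0}^n(-1)^i\binom ni\,g\sigma_{a,t_i}.$$
*For every noise map $\xi$ there is $a\in B(x_0,r)$ with*
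$$\Big\|\int\xi(x,1)\,d\mu_a(x)\Big\|\le C_{n,r}\,\|g\|_{C^N}\,|h|^{(n-1)/2}.$$

**Proof** The transform $\hat\mu_0(\omega)$ is an $n$-th difference of $t\mapsto\widehat{g\sigma}(t\omega)$. By (5) with $k=0$ and $k=n$,
$$|\hat\mu_0(\omega)|\le C\|g\|_{C^N}\frac{\min\{1,|h||\omega|\}^n}{(1+|\omega|)^{(n-1)/2}}\le C\|g\|_{C^N}|h|^{(n-1)/2}.$$
Extend $\xi(\cdot,1)$ by zero outside $X$. Plancherel's theorem, applied to each coordinate of $\xi$, gives
$$\int_{\mathbb R^n}\Big\|\int\xi(a+x,1)\,d\mu_0(x)\Big\|^2da\le\|\hat\mu_0\|_\infty^2\int_X\|\xi(x,1)\|^2dx\le\|\hat\mu_0\|_\infty^2 .$$
Choose a point of $B(x_0,r)$ where the integrand does not exceed its mean over that ball. ■

Let $\mathcal B$ be the space of real functions whose Fourier transform is smooth and compactly supported. By (1) and the continuity of $S$, we have $\mathcal B\subset\mathcal H$. The space $\mathcal B$ is closed under multiplication by polynomials. A compactly supported distribution that annihilates $\mathcal B$ has zero Fourier transform, and so vanishes. In particular $\mathcal B$ is dense in $C(X)$.

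Put $k_t=\int K_x\,d\sigma_t(x)$ and $\Gamma(t,t')=\langle k_t,k_{t'}\rangle$. The function $k_t$ is radial, and $\Gamma(t,t')$ is its value at radius $t'$. The next lemma constructs a charge whose total mass is much larger than the potential it creates on its own support.

**Lemma 9** *Let $K$ be analytic, $n\ge3$ and $r>0$. For infinitely many $k$ there are smooth functions $g_\tau$ on the unit sphere, $0<\tau<1/2$, supported in the band $|u_1|\le\tau$, such that*
$$\|g_\tau\|_\infty\le C,\qquad\|g_\tau\|_{C^N}\le C\tau^{-N},\qquad\int g_\tau\,d\sigma=\tau^{k+1},$$
$$\Big|\int K(ru,x)\,d(g_\tau\sigma_r)(x)\Big|\le C\tau^{2k+1}\qquad\text{for }|u|=1,\ |u_1|\le\tau .$$
*Here $C$ does not depend on $\tau$.*

**Proof** For $|t|<1$, let $\Phi(t)$ be the mean of $K_{ru}$ over the parallel $\{|u|=1,\ u_1=t\}$. This is a real analytic curve in $\mathcal H$. If $\varpi$ is the density of $u_1$ under $\sigma$, then $k_r=\int\Phi(t)\varpi(t)\,dt$.

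Let $V_k$ be the span of $\Phi(0),\dots,\Phi^{(k)}(0)$. By analyticity, a vector orthogonal to every $V_k$ is orthogonal to every $\Phi(t)$. So $k_r$ lies in the closure of $\bigcup_kV_k$. However, it lies in no single $V_k$. Otherwise $\sigma_r$ would agree on $\mathcal B$ with a distribution supported on the equator, and would therefore equal it.

Let $v_k$ be the component of $\Phi^{(k)}(0)$ orthogonal to $V_{k-1}$. It follows that $\langle k_r,v_k\rangle\ne0$ for infinitely many $k$. Fix such a $k$ and write $v_k=\sum_{j\le k}a_j\Phi^{(j)}(0)/j!$. Since $\langle k_r,\Phi(t)\rangle=\Gamma(r,r)$ for all $t$, we have $\langle k_r,v_k\rangle=a_0\Gamma(r,r)$. Thus $a_0\neq0$, and we rescale $v_k$ so that $a_0=1$.

The function $v_k$ is invariant under the orthogonal maps fixing the first axis pointwise, and is orthogonal to $V_{k-1}$. Hence
$$v_k(ru)=\langle v_k,\Phi(u_1)\rangle=O(|u_1|^k). \tag{6}$$

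Choose $\chi_0,\dots,\chi_k\in C_c^\infty(-1,1)$ with $\int t^i\chi_j(t)\,dt=\mathbf 1_{\{i=j\}}$ for $0\le i\le2k$. Set
$$g_\tau(u)=\frac1{\varpi(u_1)}\sum_{j=0}^ka_j\,\tau^{k-j}\chi_j(u_1/\tau).$$
The first three assertions follow directly, since $\varpi$ is smooth and positive on $(-1,1)$. Taylor's formula of order $2k$ for $\Phi$ gives
$$\int K_x\,d(g_\tau\sigma_r)(x)=\tau^{k+1}v_k+O(\tau^{2k+2})\qquad\text{in }\mathcal H.$$
Together with (6), this proves the last assertion. ■

**Proof [of the lower bound in Theorem 1]** We construct two distributions centred at the origin, compute their solutions exactly, and then translate them. By the subgradient condition, a function $f$ equals $f_\rho^\lambda$ whenever
$$2\lambda f=\int_{\{yf(x)<1\}}yK_x\,d\rho. \tag{7}$$
We call an example *active* if $yf(x)<1$.

*The reference function.* We have $\Gamma(0,0)=1>2\lambda$. For $t>0$ we have $\Gamma(t,t)<1$, because $K(x,x')<1$ when $x\ne x'$. By symmetry of $\Gamma$ and the mean value theorem, there is $0<r_1<1/6$ with $\Gamma(r_1,r_1)>2\lambda$ and $\partial_2\Gamma(r_1,r_1)<0$. Fix $r\in(r_1/2,r_1)$ such that $\partial_2\Gamma(r_1,\cdot)<0$ on $[r,r_1]$. For small $h>0$ put
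$$\pi_h=\frac{2\lambda}{\Gamma(r_1,r-h/2)},\qquad f=\frac{\pi_h}{2\lambda}\,k_{r_1}.$$
Then $0<\pi_h\le2\lambda/\Gamma(r_1,r_1)<1$. For some $c_1>0$ independent of $h$, the radial function $f$ satisfies:

- $0<f\le1-c_1$ at radius $r_1$;
- $1/2\le f\le1-c_1h$ at radius $r$;
- $f\ge1+c_1h$ at the radii $r-ih$, $1\le i\le n$.

*The two distributions.* For a smooth $g$ define
$$\rho=\pi_+\sigma_{r_1}^++\pi_-\sigma_{r_1}^-+(|g|\sigma_r)^-+\sum_{i=0}^n\binom ni(|g|\sigma_{r-ih})^+,$$
$$\rho'=\rho+\sum_{i=0}^n(-1)^i\binom ni(g\sigma_{r-ih})^+ .$$
The weights $\pi_\pm$ are determined by $\pi_+-\pi_-=\pi_h$ and by requiring total mass one. If $\int|g|\,d\sigma\le c_2$, for a small constant $c_2$, then both measures are probabilities.

For $f$, the active examples are those at the radii $r_1$ and $r$. Under $\rho$, the two labels at radius $r$ cancel in (7). Hence $f_\rho^\lambda=f$.

Let $w=(2\lambda)^{-1}\int K_x\,d(g\sigma_r)$, so that $\|w\|\le c_2/(2\lambda)$. Suppose that
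$$|w(ru)|\le c_1h/2\qquad\text{for }u\in\operatorname{supp}g. \tag{8}$$
The function $w$ is $C\|w\|$-Lipschitz. If $c_2$ is small enough, independently of $h$, then $|w((r-ih)u)|<c_1h$ for these $u$ and $0\le i\le n$, and $|w|<c_1$ everywhere. So $f+w$ and $f$ have the same active examples in the support of $\rho$, which contains that of $\rho'$. By (7), $f_{\rho'}^\lambda=f+w$. Moreover, if $\int g\,d\sigma<0$,
$$I_\rho[f_{\rho'}^\lambda]-I_\rho[f_\rho^\lambda]=-2\lambda\langle f,w\rangle=-\int f\,d(g\sigma_r)\ge\frac12\Big|\int g\,d\sigma\Big|. \tag{9}$$

Translate the construction by the point $a$ of Lemma 8, with $x_0$ the centre of $X$. Both distributions are then supported in $X\times Y$, relation (9) is unchanged, and
$$d_\xi(\rho,\rho')\le C\|g\|_{C^N}h^{(n-1)/2}.$$

*The choice of $g$.* If $n=2$, take $g\equiv-\lambda c_1h$, which satisfies (8). The distance is at most $Ch^{3/2}$, and the risks differ by at least $ch$.

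If $n\ge3$, take $g=-g_\tau$ from Lemma 9 and $h=\tau^{2k}$. For small $\tau$, both (8) and $\int|g|\,d\sigma\le c_2$ hold. The distance is at most $C\tau^{k(n-1)-N}$, and the risks differ by at least $\tau^{k+1}/2$. Fix $k$ so large that
$$0<\frac{k+1}{k(n-1)-N}\le\frac1{n-1}+\varepsilon .$$

Given a small $\delta$, choose $h$ or $\tau$ so that the bound on the distance equals $\delta/2$. In both cases the risks differ by at least $c\delta^{\theta_n+\varepsilon}$. By Lemma 4 and (3), there are training sets with $d_\xi(\rho',\rho_{\mathbf z})\le\delta/2$ whose solutions are arbitrarily close to $f_{\rho'}^\lambda$. They belong to $\mathcal U_\delta^\xi(\rho)$.

This proves the bound for small $\delta$, and monotonicity in $\delta$ extends it to $\delta\le1$. The bound in norm follows because the risk is $1$-Lipschitz on $\mathcal H$. ■

**Proof [of Theorem 3]** Call a distribution *simple* if it is a finite mixture of labelled points and uniform measures on labelled spheres, and the supports $X_+,X_-$ of its two labels are disjoint. We prove the following claim.

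*Let $\rho_0$ be simple and $0<\pi<1$. For all small $\delta$, there are a simple distribution $\rho_1\ge(1-\pi)\rho_0$ and a training set $\mathbf z$ with $d_\xi(\rho_1,\rho_{\mathbf z})<\delta$, such that $I_{\rho_1}[f_{\mathbf z}^\lambda]\to\infty$ as $\delta\to0$, where $\lambda=\delta^{2b}$.*

In its proof, constants may depend on $\rho_0$ and $\pi$.

*Parameters.* Choose $\beta_1,\beta_2>0$ with
$$\beta_2+\beta_1(n-1)/2>1,\qquad p(b-\beta_1)>\beta_2. \tag{10}$$
If $b>2/(n-1)$, take $\beta_1=2/(n-1)$ and $\beta_2$ small. If $b>1/p$, take $\beta_2=1$ and $\beta_1$ small. Put
$$R=\delta^{-b},\quad L=\log(1/\delta),\quad\tau=L^2/R,\quad h=\delta^{\beta_1},\quad\gamma=\delta^{\beta_2}.$$
Since $\beta_1<b$, we have $\tau=o(h)$.

*Construction.* Fix a ball $B(x_0,3r)\subset X$ disjoint from $X_+\cup X_-$. For $a\in B(x_0,r)$ let
$$\rho_1=(1-\pi)\rho_0+\frac{\pi(1-\gamma)}2\big(\sigma_{a,r+\tau}^++\sigma_{a,r-\tau}^-\big)+\frac{\pi\gamma}{2^{n-1}}\sum_{i\text{ even}}\binom ni\sigma^+_{a,\,r+(i-1/2)h}.$$
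Define $\rho'$ by the same formula with $i$ odd. Both distributions are simple for small $\delta$. Only $\rho_1$ has positive examples inside the sphere of radius $r$ about $a$. By Lemma 8 and (10), we can choose $a$ so that
$$d_\xi(\rho_1,\rho')\le C\gamma h^{(n-1)/2}=o(\delta).$$

Apply Lemma 4 to $\rho'$, with any $\ell\ge16\delta^{-2}$ such that $R^p/\sqrt\ell\to0$. If $b<1/p$, the value $\ell=\lceil16\delta^{-2}\rceil$ is allowed. The resulting training set satisfies $d_\xi(\rho_1,\rho_{\mathbf z})<\delta$.

*The solution fits $\rho'$.* By density, there is $\psi\in\mathcal B$ with $\psi\ge1$ on $X_+\cup B(x_0,3r)$ and $\psi\le-1$ on $X_-$. Let
$$f_0(x)=\frac RL\,(|x-a|^2-r^2)\,\psi(x).$$
Then $\|f_0\|\le CR/L$ uniformly in $a$. For small $\delta$ we have $yf_0(x)\ge rL$ on the support of $\rho'$. Since $\lambda=R^{-2}$ and $\phi$ vanishes at $+\infty$, it follows that $I_{\mathbf z}[f_0]+\lambda\|f_0\|^2\to0$. By minimality and Lemma 4, the solution $f=f_{\mathbf z}^\lambda$ therefore satisfies
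$$\|f\|\le R,\qquad I_{\rho'}[f]\to0. \tag{11}$$

*The solution has large risk under $\rho_1$.* Consider the spherical mean $\bar f(t)=\int f\,d\sigma_{a,t}$, and fix $0<\alpha<\min\{1,s-3/2\}$. By (5) with $k=1,2$, the $\alpha$-Hölder constant of $t\mapsto\partial_t\hat\sigma(t\omega)$ on $[r/2,2r]$ is at most $C(1+|\omega|)^{1+\alpha-(n-1)/2}$. The Fourier representation of $f$ and the Cauchy–Schwarz inequality then show that $\bar f$ is differentiable there, with
$$|\bar f'(t)-\bar f'(t')|\le C\|f\|\,|t-t'|^\alpha\Big(\int S(\omega)(1+|\omega|)^{3+2\alpha-n}d\omega\Big)^{1/2}\le CR|t-t'|^\alpha. \tag{12}$$
The integral is finite by (1).

Fix $c_0>0$ with $\phi(c_0)>0$. By (11) and Jensen's inequality, $\phi(\bar f(r+\tau))$ and $\phi(-\bar f(r-\tau))$ tend to zero. Thus $\bar f(r+\tau)\ge c_0$ and $\bar f(r-\tau)\le-c_0$, and so $\bar f'\ge c_0/\tau$ somewhere in $[r-\tau,r+\tau]$.

Since $\tau Rh^\alpha=L^2h^\alpha\to0$, inequality (12) gives $\bar f'\ge c_0/(2\tau)$ on all of $[r-h,r+h]$. Consequently $\bar f(r-h/2)\le-c_0h/(8\tau)$. Jensen's inequality on the sphere with $i=0$ now yields
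$$I_{\rho_1}[f]\ge\frac{\pi\gamma}{2^{n-1}}\,\phi\Big(-\frac{c_0h}{8\tau}\Big)\ge c\,\delta^{\beta_2-p(b-\beta_1)}L^{-2p}.$$
This tends to infinity by (10), and the claim is proved. The noise map entered only through the choice of $a$ and $\mathbf z$, after $\delta$ was fixed. It may therefore depend on $\delta$.

*A single distribution.* Start from a point mass and apply the claim repeatedly. At step $k$ we obtain a simple $\rho_k$, a number $\delta_k<1/k$ and a training set $\mathbf z_k$ such that
$$d_\xi(\rho,\rho_{\mathbf z_k})<\delta_k,\qquad I_\rho[f_{\mathbf z_k}^{\lambda_k}]>k \tag{13}$$
for $\rho=\rho_k$. Both conditions persist on a closed total variation ball of positive radius around $\rho_k$. Before the next step, mix in a labelled point from the $k$-th set of a countable base of $X$. Choose it outside the current support, which is nowhere dense, so that the distribution remains simple.

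Take the successive mixing weights summable, and so small that all later distributions stay in the interiors of the balls already chosen. The sequence then converges in total variation to a distribution $\rho$ satisfying (13) for every $k$. Each added point keeps positive mass, so the marginal of $\rho$ has support $X$. ■
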